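# Critical Number of Wall Sensors for Region-Restricted Estimation of High-Frequency Diffuse Sound Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of sensors needed to estimate a diffuse sound field in a subregion of a convex room is studied for sensors confined to the wall. All counts are to leading order at high frequency, and a placement is called floor-free if its mean squared error in that limit vanishes with the noise. We assume that almost no billiard trajectory hits the same wall point twice, which holds for polygons, polyhedra, balls, and planar rooms with analytic walls. In two dimensions, we determine the minimum size of a floor-free placement for every such room and every open estimation region, and we give a placement that attains it. At wave number $k$, the minimum is $k(R+r)$ for a disk of radius $R$ and a region reaching distance $r$ from its center. For analytic walls, a region needs fewer sensors than the whole room exactly when an invariant curve of the billiard map separates its rays from the grazing rays. In three dimensions, we determine the minimum for rectangular rooms, where an arbitrarily small region needs as many sensors as the whole room, and within a factor of 1.103 for concentric balls. In disks and rectangular rooms, any smaller leading-order budget leaves an error bounded below independently of the noise level, although the convex relaxation of the placement problem predicts a vanishing error.**

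***Index Terms*—Sensor placement, sound field estimation, Gaussian process, Landau density, billiards.**

## I. Introduction

A sound field often has to be estimated where no microphone can be put. The listeners occupy the middle of a room, for example, and only the wall is available. Nishida *et al.* [1] formulated this situation as a sensor placement problem for a Gaussian process (GP) with separate candidate and estimation regions. They gave a greedy algorithm and a convex relaxation for distributing a prescribed number of sensors.

A more basic question is how large that number must be. The degrees of freedom of the estimation region give a lower bound, and those of the whole room suggest an upper bound. For a small region, the ratio of the two is arbitrarily large. The difficulty is that a wall sensor also receives the waves that never enter the estimation region. These waves need not be estimated, but they must be separated from the others.

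We show that the answer is governed by the billiard trajectories of the room, although the field model contains no reflections.

### A. Prior Work

Placement algorithms for GPs and sound fields are developed in [1]–[4]. Their guarantees compare a placement with the unknown optimum and do not evaluate that optimum. The determinantal rounding in [5] approaches the value of the convex relaxation when the budget is large compared with the effective dimension of the measurements. It does not decide whether a small estimation region permits a smaller budget.

Landau's theorem [6] gives the density necessary to recover an entire band-limited signal. Related dimension counts and sampling rules for wave fields appear in [7]–[10]. In particular, a convex body has about $k/\pi$ degrees of freedom per unit perimeter in two dimensions, and $k^2/(4\pi)$ per unit area in three. Chardon *et al.* [11] analyzed random sampling of Helmholtz solutions in a disk or ball, with some of the samples on the boundary. Aliasing in circular and spherical arrays is well understood (see, e.g., [12]), and it explains why about $k(R+r)$ equispaced sensors suffice on a circle. To our knowledge, no matching converse for arbitrary placements was known, nor a formula for other rooms.

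Several ideas in the proofs come from elsewhere. Boundary operators for the Helmholtz equation are known to quantize the billiard map [13]. The symbol in Lemma 4 is that of Bulger and Pushnitski [14]. Approximation up to small rank and small norm is standard for Toeplitz-like sequences [15]. The shifting argument in Lemma 7 is related to the half-degree bound for cubature [16] and the shift bound for cyclic codes [17].

### B. Our Contributions

The following results hold for convex rooms satisfying Assumption 1, to leading order at high frequency.

- In two dimensions, we obtain the exact local sensor density needed to avoid an error floor, for every open estimation region. An explicit placement attains it and also serves lower frequencies (Theorem 1).
- For analytic planar walls, we identify this density with an invariant curve of the billiard map (Theorem 2).
- In two and three dimensions, we bound the optimal placement error from below, uniformly in the noise level (Theorem 3). With the constructions in Theorems 1 and 4, this gives a sharp threshold for disks and rectangular rooms, among others.

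Section II states the problem, Sections III and IV give the theorems, and Section V applies them. The proofs are in the appendices.

### C. Notations

The dimension is $d\in\{2,3\}$, and $n=d-1$. The wave number is $k$, and

$$N=(k/2\pi)^n .$$

The volume of the unit ball in $\mathbb R^n$ is $v_n$, so $v_1=2$ and $v_2=\pi$. For a set, $|\cdot|$ denotes its cardinality or its natural measure. Inclusions between measurable sets are understood up to null sets. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.

## II. Problem Statement

### A. Field Estimation and Error Floor

The room $\Omega\subset\mathbb R^d$ is bounded, open, and convex. The candidate region is its wall $\Gamma=\partial\Omega$. The estimation region $\mathcal E\subset\Omega$ is open and nonempty. As in [1], the field $u$ is a zero-mean complex GP with the kernel

$$\kappa(x,x')=\begin{cases}J_0(k|x-x'|),&d=2,\\ j_0(k|x-x'|),&d=3,\end{cases}\tag{1}$$

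which is the average of $e^{\mathrm ik\omega\cdot(x-x')}$ over unit vectors $\omega$. No boundary condition is imposed.

A placement $\mathcal S$ is a finite subset of $\Gamma$, with repetitions allowed. Each sensor observes $u$ in independent Gaussian noise of variance $\lambda>0$. The cost is

$$J_{k,\lambda}(\mathcal S)=\frac1{|\mathcal E|}\int_{\mathcal E}\operatorname{Var}\big(u(x)\mid\text{observations at }\mathcal S\big)\,dx .\tag{2}$$

This is the mean squared error criterion of [1], without discretizing $\mathcal E$.

A *placement family* consists of placements $\mathcal S_k$ with $|\mathcal S_k|=O(N)$, indexed by a sequence $k\to\infty$. No separation between sensors is required. The family is *floor-free* if

$$\lim_{\lambda\to0}\ \limsup_{k\to\infty}J_{k,\lambda}(\mathcal S_k)=0.\tag{3}$$

Let $\alpha^*$ be the infimum of $\liminf_k|\mathcal S_k|/N$ over floor-free families. We call $\alpha^*N$ the *critical number* of sensors.

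### B. Rays and Billiard Map

Almost every $q\in\Gamma$ has an outward normal $\nu$. Define

$$\Phi=\{(q,\xi):\ \xi\text{ is tangent to }\Gamma\text{ at }q,\ |\xi|<1\},\qquad |\Phi|=v_n|\Gamma| .$$

The two plane waves with directions $\xi\pm\sqrt{1-|\xi|^2}\,\nu$ have the same spatial frequency $k\xi$ along the wall. The plus sign corresponds to a chord *arriving* at $q$, and the minus sign to a chord *departing* from $q$. The billiard map $\beta:\Phi\to\Phi$ follows the departing chord to its arrival. It is defined almost everywhere, invertible, and measure preserving.

Let $\Phi_{\mathcal E}$ be the set of points whose arriving chord meets $\mathcal E$. Then

$$\mathcal O=\bigcup_{m\in\mathbb Z}\beta^m(\Phi_{\mathcal E})\tag{4}$$

consists of the trajectories that visit $\mathcal E$. Its fiber $\mathcal O_q$ is symmetric under $\xi\mapsto-\xi$ by time reversal. The outer and inner radii of the fiber are

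$$a(q)=\operatorname*{ess\,sup}_{\xi\in\mathcal O_q}|\xi|,\qquad b(q)=\sup\{t\ge0:\{|\xi|<t\}\subset\mathcal O_q\}.\tag{5}$$

*Assumption 1:* The reflection points of almost every billiard trajectory are pairwise distinct.

It suffices that, from each $q$, only a null set of directions returns to $q$. This holds in the following rooms.

- In a polygon or polyhedron, unfolding shows that each finite sequence of faces admits at most one returning direction.
- For an analytic planar wall, the arc length advanced in $m$ reflections is an analytic function of $\xi$ with limits $0$ and $m|\Gamma|$. It is a multiple of $|\Gamma|$ only on a discrete set.
- In a ball, each trajectory lies in a disk, so the preceding case applies.

## III. Critical Number in Two Dimensions

### A. Exact Sensor Density

Let $s$ denote arc length on $\Gamma$.

*Theorem 1:* Let $d=2$, and suppose that Assumption 1 holds.

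(i) Every floor-free family satisfies, for every open arc $\mathcal I\subset\Gamma$,

$$\liminf_{k\to\infty}\frac{|\mathcal S_k\cap\mathcal I|}{N}\ge\int_{\mathcal I}(1+a)\,ds.\tag{6}$$

(ii) The family with sensors at the points $s_j\in[0,|\Gamma|)$ defined by

$$\int_0^{s_j}(1+a)\,ds=\frac{2\pi j}{k},\qquad j=0,1,\ldots,\tag{7}$$

is floor-free. It remains floor-free when the field has wave number $tk$, for any fixed $t\in(0,1]$.

Consequently,

$$\alpha^*=\int_\Gamma(1+a)\,ds.\tag{8}$$

*Proof:* See Appendix D, which uses Appendices A–C. □

Thus $1+a(q)$ sensors per wavelength are needed at $q$, and every floor-free family with $|\mathcal S_k|/N\to\alpha^*$ has this limiting density. For a broadband cost with finitely many frequencies in fixed ratios, the critical number is that of the highest frequency.

The mechanism is as follows. A wall signal component is the sum of an arriving ray and a departing ray. To isolate one ray, the other must be identified at its next reflection, and so on. This forces the sensors to recover the wall signal on all of $\mathcal O$. Locally, they must extract the band $\mathcal O_q$ from a signal occupying $[-1,1]$, and we show that this requires the rate $1+a(q)$.

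### B. Relation to Caustics

For an analytic wall, $\beta$ is a twist map of the annulus $\Phi=\Gamma\times(-1,1)$. By an *invariant curve* we mean a $\beta$-invariant graph of a continuous function $\Gamma\to(-1,1)$.

*Theorem 2:* Let $d=2$, and let $\Gamma$ be real analytic. If some invariant curve lies above $\Phi_{\mathcal E}$, then there is a lowest such curve $\xi=p(s)$, and $a=p$ almost everywhere. Otherwise, $a=1$ almost everywhere. Hence $\alpha^*<2|\Gamma|$ if and only if such a curve exists.

*Proof:* See Appendix E. □

A convex *caustic* $\mathcal C$ is a convex curve whose tangent rays remain tangent after reflection. By Crofton's formula, the oriented lines meeting $\mathcal C$ have measure $2|\mathcal C|$. If the graph of $a$ consists of the rays tangent to $\mathcal C$, this measure is also $2\int a\,ds$, so

$$\alpha^*N=\frac{|\Gamma|+|\mathcal C|}{\text{wavelength}}.\tag{9}$$

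The critical number is then the mean of the degrees of freedom of the room and of the caustic. For any planar room satisfying Assumption 1 and any connected $\mathcal E$, the inequality $2\int a\,ds\ge|\Phi_{\mathcal E}|$ similarly gives

$$|\Gamma|+|\partial\operatorname{conv}\mathcal E|\le\alpha^*\le2|\Gamma|.\tag{10}$$

Shrinking the estimation region therefore never saves more than half of the sensors.

## IV. Optimal Placement Error and Three-Dimensional Rooms

In (3), one family must serve all noise levels. The next theorem also covers placements optimized separately for each noise level, as in [1].

*Theorem 3:* Let $d\in\{2,3\}$, suppose that Assumption 1 holds, and set

$$\alpha_0=v_n\int_{\{b>0\}}\left(\frac{1+b(q)}2\right)^n dq.\tag{11}$$

For each $0<\alpha<\alpha_0$, there is a constant $c=c(\Omega,\mathcal E,\alpha)>0$ such that

$$\liminf_{k\to\infty}\ \inf_{\mathcal S\subset\Gamma,\ |\mathcal S|\le\alpha N}J_{k,\lambda}(\mathcal S)\ge c\qquad\text{for every }\lambda>0.\tag{12}$$

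In particular, $\alpha^*\ge\alpha_0$.

*Proof:* See Appendix F. □

*Theorem 4:* Let $d=3$, and suppose that Assumption 1 holds. Then $\alpha^*\le\pi|\Gamma|$. If $\Omega$ and $\mathcal E$ are concentric balls of radii $R$ and $r$, then also

$$\alpha^*\le\frac{\sqrt3}{2}\left(1+\frac rR\right)^2|\Gamma|.\tag{13}$$

The families giving these bounds exist along every sequence $k\to\infty$.

*Proof:* See Appendix G. □

The bounds match, with $\alpha_0=\alpha^*$, when $d=2$ and $a=b$ almost everywhere. They also match when $d=3$ and $\mathcal O=\Phi$. In these cases the placement problem has a sharp threshold. With a budget $\alpha N$, its optimal value at high frequency tends to zero with the noise if $\alpha>\alpha^*$, and stays bounded away from zero if $\alpha<\alpha^*$.

## V. Application to Specific Rooms

### A. Critical Numbers

In the following table, $\mathcal E$ is an arbitrary nonempty open subset of the room, except in the last row.

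| Room | Critical number $\alpha^*N$ |
|---|---|
| Disk of radius $R$, where $\mathcal E$ reaches distance $r$ from the center | $k(R+r)$ |
| Ellipse, where $\mathcal C$ is the smallest confocal ellipse enclosing $\mathcal E$ | $k(\lvert\Gamma\rvert+\lvert\mathcal C\rvert)/(2\pi)$ |
| Analytic planar wall with a point of zero curvature | $k\lvert\Gamma\rvert/\pi$ |
| Convex polygon whose angles are rational multiples of $\pi$ | $k\lvert\Gamma\rvert/\pi$ |
| Right prism over such a polygon, e.g., a rectangular room | $k^2\lvert\Gamma\rvert/(4\pi)$ |
| Ball of radius $R$, with a concentric ball $\mathcal E$ of radius $r$ | Between $1$ and $2\sqrt3/\pi<1.103$ times $k^2(R+r)^2/4$ |

In a disk or ball, the distance $R|\xi|$ of a chord from the center is conserved. In the disk, almost every trajectory is dense in the corresponding annulus. Hence $a=b=r/R$ in the first and last rows.

In an ellipse, trajectories tangent to a confocal ellipse outside $\mathcal C$ miss $\mathcal E$. Almost every confocal ellipse inside $\mathcal C$ carries an irrational rotation, and its trajectories meet $\mathcal E$. Thus (9) applies.

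The third row follows from Theorem 2 and Mather's theorem that a $C^2$ convex billiard with a point of zero curvature has no invariant curve [18]. In contrast, an analytic wall of positive curvature has convex caustics arbitrarily close to it [19]. In that case $\alpha^*<2|\Gamma|$ whenever $\overline{\mathcal E}\subset\Omega$.

In a rational polygon, the flow on the invariant surface of almost every direction is ergodic [20]. In a prism over it, the motion is the product of this flow with a circle rotation, which is ergodic for all but countably many ratios of the two speeds. In both cases, almost every trajectory meets $\mathcal E$, so $\mathcal O=\Phi$.

As an illustration of the leading terms, take a $5\times4\times3$ m room, a wavelength of $0.34$ m, and a listening ball of radius $0.5$ m. The critical number is about 2550 on the walls, compared with about 85 on the surface of the ball itself.

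### B. Comparison With Convex Relaxation

In the relaxation of [1], a sensor of weight $w\in(0,1]$ acts as a sensor with noise variance $\lambda/w$. Suppose that the candidate positions contain a floor-free family. Any budget $\alpha N$ with $\alpha>0$ can be spread over that family with weights bounded below. The relaxed optimum therefore tends to zero in the limit (3).

By Theorem 3, the discrete optimum stays above $c$ when $\alpha<\alpha_0$. Throughout this range, the ratio of the discrete optimum to the relaxed optimum is unbounded.

## VI. Conclusion

Under Assumption 1, we determined the critical number of wall sensors for all convex planar rooms. We also determined it for convex three-dimensional rooms in which almost every trajectory visits the estimation region. The results concern sensors lying exactly on the wall, take the high-frequency limit before the low-noise limit, and give no rate of convergence.

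Two questions remain open. One is the exact constant for general three-dimensional rooms, including concentric balls. The other is the threshold for planar placements redesigned at each noise level when $b<a$, which we locate only between $\alpha_0$ and $\alpha^*$.

## Appendix A
## Calculus of Operator Sequences

All operators depend on $k$, and "bounded" means bounded uniformly in $k$. Define

$$\delta(X)^2=\limsup_{k\to\infty}\frac1N\min_R\left(\operatorname{rank}R+\|X-R\|_{\rm HS}^2\right).\tag{14}$$

The minimum is $\sum_l\min(s_l^2,1)$, where $s_l$ are the singular values of $X$. It is attained with $\|X-R\|\le1$. The function $\delta$ is subadditive and invariant under adjoints, and $\delta(XY)\le\delta(X)+\delta(Y)$. Write $X\simeq Y$ if $\delta(X-Y)=0$.

Call $C$ *tame* if, for every $\varepsilon>0$, it is the sum of a sequence of norm at most some $L\ge1$ and a sequence of rank at most $\varepsilon N$. Then

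$$\delta(CX),\ \delta(XC)\le\sqrt\varepsilon+L\,\delta(X).\tag{15}$$

A sequence with $\|C\|_{\rm HS}^2=O(N)$ is tame, by truncation of its singular values. Tame sequences are closed under sums, products, and adjoints. By the inequalities above, their multiplication is jointly continuous for $\delta$.

Set

$$\delta(X\mid Y)=\inf_{M\text{ tame}}\delta(X-MY).$$

Restricting to bounded $M$ gives the same infimum. Write $X\prec Y$, read "$Y$ determines $X$," if $\delta(X\mid Y)=0$. Three rules follow from the definitions.

- (R1) $\delta(\cdot\mid Y)$ is subadditive and is at most $\delta(\cdot)$.
- (R2) For $C$ as in (15), both $\delta(CX\mid Y)$ and $\delta(XC\mid YC)$ are at most $\sqrt\varepsilon+L\,\delta(X\mid Y)$.
- (R3) If $Y\prec Z$, then $\delta(X\mid Z)\le\delta(X\mid Y)$.

In particular, $\prec$ is transitive. The sequences determined by $Y$ are closed under sums, limits, and left multiplication by tame sequences.

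An implication between two relations $\prec$ is called *uniform* if the following holds. For every $\varepsilon>0$, there is $\varepsilon'>0$, independent of the placement family, such that a distance below $\varepsilon'$ in the hypothesis gives a distance below $\varepsilon$ in the conclusion.

For $f\in L^2(\mathbb R^n\times\mathbb R^n)$, let $\operatorname{Op}(f)$ be the operator on $L^2(\mathbb R^n)$ with kernel

$$N\int f(y,\xi)e^{\mathrm ik(y-y')\cdot\xi}\,d\xi .$$

Plancherel's theorem gives $\|\operatorname{Op}(f)\|_{\rm HS}^2=N\|f\|_2^2$. Write $P_{\mathcal D}=\operatorname{Op}(1_{\mathcal D})$.

An *elementary symbol* is $m(y)\psi(\xi)$ with $m,\psi\in C_c^\infty$. Its operator is $m\,\psi(D/k)$, where $\psi(D/k)$ is convolution with $k^n\check\psi(k\,\cdot)$ and $\check\psi(v)=(2\pi)^{-n}\int\psi(\xi)e^{\mathrm iv\cdot\xi}d\xi$.

*Lemma 1:* Let $f,h\in L^2$, one of them bounded. Then

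$$\operatorname{Op}(f)\operatorname{Op}(h)\simeq\operatorname{Op}(fh),\quad \operatorname{Op}(f)^*\simeq\operatorname{Op}(\bar f),\quad \psi(D/k)\operatorname{Op}(f)\simeq\operatorname{Op}(\psi f).$$

If $|\mathcal D|<\infty$, then $P_{\mathcal D}\simeq\Pi$ for an orthogonal projection $\Pi$ of rank $(|\mathcal D|+o(1))N$. Consequently,

$$\delta(P_{\mathcal D}\mid Y)^2\ge|\mathcal D|-\liminf_k\frac{\operatorname{rank}Y}{N}.\tag{16}$$

*Proof:* The commutator of $m$ and $\psi(D/k)$ has squared Hilbert–Schmidt norm $O(N/k^2)$. This proves the three formulas for elementary symbols. They extend by continuity, since sums of elementary symbols are dense in $L^2$ and can approximate a bounded symbol boundedly.

Let $H=(P_{\mathcal D}+P_{\mathcal D}^*)/2$, and let $\Pi$ be its spectral projection for $(1/2,\infty)$. Since $H^2\simeq H\simeq P_{\mathcal D}$ and $|t-1_{t>1/2}|\le2|t^2-t|$, we have $X:=P_{\mathcal D}-\Pi\simeq0$.

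Write $X=R+Z$ with $\operatorname{rank}R+\|Z\|_{\rm HS}^2=o(N)$. If $\Pi_R$ projects onto the range of $R$, then $X=\Pi_RX+(I-\Pi_R)Z$. For any $\varepsilon$, the sequence $X$ is a bounded sequence plus one of squared Hilbert–Schmidt norm at most $\varepsilon N$. Hence $\|X\|_{\rm HS}^2=o(N)$, and $\operatorname{rank}\Pi=\|\Pi\|_{\rm HS}^2=(|\mathcal D|+o(1))N$.

Finally, (16) follows from $\|\Pi-W\|_{\rm HS}^2\ge\operatorname{rank}\Pi-\operatorname{rank}W$. □

## Appendix B
## Structure of Wall Measurements

Parametrize the wall by $q(y)$, $y\in\mathcal Y\subset\mathbb R^n$, and the directions by $\omega(z)$, $z\in\mathcal Z\subset\mathbb R^n$. For $d=2$, both parameters are arc length. For $d=3$, let $\mathcal Y$ be six disjoint closed squares, representing the faces of a cube centered in $\Omega$, and let $q$ be the radial projection. Let $\omega$ be the area-preserving cylindrical parametrization on an open rectangle.

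In both cases, $q$ is Lipschitz, locally bi-Lipschitz, and differentiable almost everywhere. We identify the sensors with parameters $y_j$, and put $\varphi(y,z)=q(y)\cdot\omega(z)$.

Define three operators on $L^2(\mathbb R^n)$ by the following kernels, which vanish for $z\notin\mathcal Z$:

$$F(x,z)=\sqrt N e^{\mathrm ikx\cdot\omega(z)},\qquad B(y,z)=\sqrt N e^{\mathrm ik\varphi(y,z)},\qquad A(j,z)=e^{\mathrm ik\varphi(y_j,z)} .$$

Here $x\in\mathcal E$, and $B$ vanishes for $y\notin\mathcal Y$. These operators map plane wave amplitudes to the field in the estimation region, on the wall, and at the sensors.

The sequence $F$ is bounded. To see this, split the directions into pieces on which some coordinate satisfies $\pm\omega_l\ge d^{-1/2}$, and apply Plancherel's theorem on each hyperplane $x_l=\text{const}$.

*Lemma 2:* For every $\lambda>0$,

$$\delta(F\mid A)^2\le|\mathcal Z||\mathcal E|\limsup_kJ_{k,\lambda}(\mathcal S_k).\tag{17}$$

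A family is floor-free if and only if $F\prec A$.

*Proof:* The plane wave amplitudes of $u$ are white noise, and the optimal estimator is linear. Therefore

$$N|\mathcal Z||\mathcal E|\,J_{k,\lambda}=\min_M\left(\|F-MA\|_{\rm HS}^2+\lambda|\mathcal Z|\,\|M\|_{\rm HS}^2\right).\tag{18}$$

The minimizer has $\|M\|_{\rm HS}^2=O(N)$ and is tame. This proves (17), and hence the necessity of $F\prec A$.

Conversely, take a bounded $M$ with $\delta(F-MA)<\varepsilon$, and write $F-MA=R+Z$ as in (14). For $M'=(I-\Pi_R)M$,

$$F-M'A=\Pi_RF+(I-\Pi_R)Z.$$

Its squared Hilbert–Schmidt norm is eventually at most $\max(1,\|F\|^2)\,\varepsilon^2N$. Also, $\|M'\|_{\rm HS}^2\le\|M\|^2|\mathcal S_k|=O(N)$. Insert $M'$ in (18), and let $k\to\infty$, $\lambda\to0$, and $\varepsilon\to0$ in this order. □

Let $\mathcal G_\pm\subset\mathcal Y\times\mathcal Z$ be the sets where $\pm\omega\cdot\nu>0$, and define

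$$\tau(y,z)=(y,\partial_y\varphi),\qquad\rho(y,z)=(z,-\partial_z\varphi).$$

The map $\tau$ records the wall point and the tangential frequency. We use these as coordinates on $\Phi$, in which its measure is Lebesgue measure. The map $\rho$ records the oriented line through $q(y)$ with direction $\omega(z)$.

By convexity, $\tau$ maps each $\mathcal G_\pm$ bijectively onto $\Phi$, and $\rho$ maps each bijectively onto the set $\mathcal L$ of lines meeting $\Omega$, up to null sets. Both maps have the Jacobian $\sigma=|\det\partial_y\partial_z\varphi|$, which is $|\omega\cdot\nu|$ times the area element of $q$. Thus $\sigma$ is a bounded, almost everywhere positive function on $\Phi$, the same for both signs. It follows that $|\mathcal L|=|\Phi|$ and $\sigma^{-1/2}\in L^2(\Phi)$.

Let $B[g]$ have the kernel $g(y,z)B(y,z)$, so that $\|B[g]\|_{\rm HS}^2=N\|g\|_2^2$. Set

$$P=P_\Phi,\qquad \Lambda=\operatorname{Op}(\sigma^{-1/2}1_\Phi),\qquad U_\pm=B[\sigma^{1/2}1_{\mathcal G_\pm}],\qquad T=-U_-U_+^* .$$

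*Lemma 3:* We have $U_\pm U_\pm^*\simeq P$ and $U_\pm^*U_\pm\simeq P_{\mathcal L}$. Moreover, for measurable $\mathcal D\subset\Phi$,

$$B\simeq\Lambda(P-T)U_+,\qquad T^*T\simeq P,\qquad P_{\mathcal D}T\simeq TP_{\beta\mathcal D}.\tag{19}$$

*Proof:* We first show that, for bounded $f\in L^2$,

$$\operatorname{Op}(f)B[g]\simeq B[(f\circ\tau)g],\qquad B[g]\operatorname{Op}(f)\simeq B[(f\circ\rho)g].\tag{20}$$

Take $f=m\psi$ and a continuous $g$ with compact support in the interior of $\mathcal Y\times\mathcal Z$. The first product has the kernel

$$\sqrt N\,m(y)\int\check\psi(v)\,g(y-v/k,z)\,e^{\mathrm ik\varphi(y-v/k,z)}\,dv .$$

After division by $\sqrt Ne^{\mathrm ik\varphi(y,z)}$, this converges boundedly, almost everywhere, to $m(y)\psi(\partial_y\varphi)g(y,z)$. Outside $\mathcal Y$, the integral tends to zero. The squared Hilbert–Schmidt error is therefore $o(N)$. The second formula follows from the same calculation in $z$. Both extend by approximation, because preimages of null sets under $\tau$ and $\rho$ are null.

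Next, fix $(y_0,z_0)\in\mathcal G_+$ with $y_0$ interior to $\mathcal Y$. Its line meets $\Omega$, so near $q(y_0)$ the wall is a Lipschitz graph over $\omega(z_0)^\perp$. In a small product neighborhood,

$$|\partial_z(\varphi(y,z)-\varphi(y',z))|\ge c|y-y'|,$$

and all $z$-derivatives of this difference are $O(|y-y'|)$. Let $g=m(y)\chi(z)$ be real, smooth, and supported in this neighborhood. The kernel of $B[g]B[g]^*$ at $(y,y-v/k)$, divided by $N$, is

$$m(y)m(y-v/k)\int\chi(z)^2e^{\mathrm ik(\varphi(y,z)-\varphi(y-v/k,z))}\,dz .$$

Integration by parts bounds it by $C(1+|v|)^{-n}$. It converges almost everywhere to $\int g^2e^{\mathrm iv\cdot\partial_y\varphi}dz$. Dominated convergence in $L^2(dy\,dv)$ gives $B[g]B[g]^*\simeq\operatorname{Op}(h)$, where $h\circ\tau=g^2/\sigma$ on $\mathcal G_+$.

For a measurable $\mathcal H\subset\{g=1\}$, put $U_{\mathcal H}=B[\sigma^{1/2}1_{\mathcal H}]$. The first formula in (20) now gives $U_{\mathcal H}U_{\mathcal H}^*\simeq P_{\tau\mathcal H}$. For disjoint sets $\mathcal H,\mathcal H'\subset\mathcal G_+$, the second formula gives $U_{\mathcal H}U_{\mathcal H'}^*\simeq0$, since $\rho$ is injective there. Summing over a countable partition of $\mathcal G_+$ yields $U_+U_+^*\simeq P$.

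Take projections $\Pi\simeq P$ and $\Pi'\simeq P_{\mathcal L}$ from Lemma 1. By (20), $W=\Pi U_+\Pi'\simeq U_+$. The operators $WW^*-\Pi$ and $W^*W-\Pi'$ have the same nonzero eigenvalues, except for $|\operatorname{rank}\Pi-\operatorname{rank}\Pi'|=o(N)$ of them. Hence $U_+^*U_+\simeq P_{\mathcal L}$. The same proof applies to $U_-$.

It follows that $T^*T\simeq P$ and $(P-T)U_+\simeq U_++U_-$. Applying (20) to truncations of $\sigma^{-1/2}$ gives $\Lambda(U_++U_-)\simeq B$. Finally, the lines departing from $\mathcal D$ are those arriving at $\beta\mathcal D$, so (20) gives the last formula in (19). □

*Lemma 4:* $F\prec P_{\Phi_{\mathcal E}}U_+\prec F$.

*Proof:* Let $\ell$ assign to each line the length of its intersection with $\mathcal E$, and let $\mathcal L_{\mathcal E}=\{\ell>0\}$. Lemma 3 and (20) show that $P_{\Phi_{\mathcal E}}U_+\simeq U_+P_{\mathcal L_{\mathcal E}}$ and $P_{\mathcal L_{\mathcal E}}$ determine each other. The second calculation in (20), with $x$ in place of $q(y)$, gives $F\simeq FP_{\mathcal L_{\mathcal E}}$. It remains to prove $P_{\mathcal L_{\mathcal E}}\prec F$.

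Take real cutoffs $w\in C_c^\infty(\mathcal E)$ and $\chi\in C_c^\infty(\mathcal Z)$. The kernel of $(wF\chi)^*(wF\chi)$ at $(z,z-v/k)$, divided by $N$, is

$$\chi(z)\chi(z-v/k)\int w(x)^2e^{\mathrm ikx\cdot(\omega(z-v/k)-\omega(z))}\,dx .$$

It is bounded by $C(1+|v|)^{-n}$ and converges to $\chi(z)^2\int w^2e^{-\mathrm iv\cdot D\omega(z)^{\mathsf T}x}dx$. This limit corresponds to the symbol given by $\chi^2$ times the line integral of $w^2$. Letting the cutoffs increase to one gives $F^*F\simeq\operatorname{Op}(\ell)$. Multiply on the left by $\operatorname{Op}(\ell^{-1}1_{\ell>\varepsilon})$ and let $\varepsilon\to0$. □

Choose $\theta\in C_c^\infty(\mathbb R^n)$ equal to one on all frequencies occurring in $\Phi$. Define the sampling operator

$$(\Sigma h)_j=N^{-1/2}\,(\theta(D/k)h)(y_j).$$

Its rows have bounded norms, so it is tame. For $\mathcal G\subset\mathcal Y$, write $P^{\mathcal G}=P_{\Phi\cap(\mathcal G\times\mathbb R^n)}$. Let $E_\eta$ denote multiplication by $e^{\mathrm ik\eta\cdot y}$.

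*Lemma 5:* The following hold for every placement family.

(a) $A\simeq\Sigma B$.

(b) $\Sigma m\simeq\operatorname{diag}(m(y_j))\Sigma$ for $m\in C_c^\infty$, and $\Sigma P^{\mathcal G}\prec\Sigma P$ for measurable $\mathcal G$.

(c) If $\mathcal D$ and $\mathcal D+(0,\eta)$ lie in $\Phi$, then $\Sigma E_\eta P_{\mathcal D}\simeq\operatorname{diag}(e^{\mathrm ik\eta\cdot y_j})\Sigma P_{\mathcal D}$.

*Proof:* (a) A sensor at $y$ contributes to $A-\Sigma B$ the row

$$e_k(y)=e^{\mathrm ik\varphi(y,\cdot)}-\int\check\theta(v)\,1_{\mathcal Y}(y-v/k)\,e^{\mathrm ik\varphi(y-v/k,\cdot)}\,dv\ \in L^2(\mathcal Z).$$

This function of $y$ is $O(k)$-Lipschitz and tends to zero almost everywhere. By Egorov's theorem, it tends to zero uniformly on a set $\mathcal G$ with $|\mathcal Y\setminus\mathcal G|$ as small as desired.

Tile $\mathcal Y$ by cubes of side $\varepsilon/k$. Replace each row by the value of $e_k$ at one point of its cube, chosen in $\mathcal G$ when possible. The squared Hilbert–Schmidt error is $O(\varepsilon^2N)$. The rows from cubes meeting $\mathcal G$ contribute $o(N)$. The remaining rows have rank at most the number of remaining cubes. Thus

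$$\delta(A-\Sigma B)^2\le C\varepsilon^2+C\varepsilon^{-n}|\mathcal Y\setminus\mathcal G| .$$

Let $|\mathcal Y\setminus\mathcal G|\to0$, and then $\varepsilon\to0$.

(b) The rows of the two operators in the first claim differ by $O(1/k)$ in norm. Hence $\Sigma\operatorname{Op}(m1_\Phi)=\Sigma mP\prec\Sigma P$. Let $m\to1_{\mathcal G}$ in $L^2$.

(c) The identity is exact if $\theta$ is replaced by $\theta(\cdot+\eta)$ on the right. The difference between the two samplers is a tame sampler with a wider cutoff, composed with the Fourier multiplier $\theta(\cdot+\eta)-\theta$. This multiplier vanishes on the frequencies of $\mathcal D$, so Lemma 1 applies. □

## Appendix C
## Reduction to Sampling on the Wall

*Lemma 6:* Under Assumption 1, for every $\varepsilon>0$ there is a tame $C$, independent of the placement, such that $(P-T)C-P$ and $C(P-T)-P$ are each $\simeq$ a sequence of rank at most $\varepsilon N$.

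*Proof:* Assumption 1 makes $\beta$ aperiodic. By Rokhlin's lemma, there are an integer $m$ and a set $\mathcal D$ with $|\mathcal D|<\varepsilon$ that meets almost every orbit segment of length $m$. Put $T_0=P_{\Phi\setminus\mathcal D}T$. By (19), $T_0^m\simeq0$. Hence $C=P+T_0+\cdots+T_0^{m-1}$ satisfies

$$(P-T_0)C\simeq C(P-T_0)\simeq P.$$

Since $T-T_0\simeq P_{\mathcal D}T$, Lemma 1 completes the proof. □

For tame $X\simeq XP$ and $Y\simeq YP$, this gives the cancellation inequality

$$\delta(X\mid Y)\le\sqrt\varepsilon+\delta\big(X(P-T)C\mid Y(P-T)C\big).\tag{21}$$

Indeed, multiplying the low-rank error by $X-MY$ does not increase its rank, whatever $M$ is.

*Proposition 1:* Under Assumption 1, the following are equivalent:

$$\text{(a) }F\prec A,\qquad\text{(b) }P_{\mathcal O}\prec\Sigma P,\qquad\text{(c) }P_{\mathcal O}B\prec A.$$

The implication from (a) to (b) is uniform.

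*Proof:* Assume (a), and put $Y=\Sigma\Lambda$. Lemmas 3–5 give $P_{\Phi_{\mathcal E}}U_+\prec Y(P-T)U_+$. Multiplying on the right by $U_+^*$, we obtain

$$P_{\Phi_{\mathcal E}}\prec Y(P-T).\tag{22}$$

By Poincaré recurrence and Assumption 1, $\Phi_{\mathcal E}$ has a countable partition into sets $\mathcal D$ with two properties. The first return time to $\Phi_{\mathcal E}$ is a constant $m$ on $\mathcal D$, and the sets $\beta^l\mathcal D$, $0\le l<m$, lie over pairwise disjoint wall sets $\mathcal G_l$. For such a set, put

$$X=P_{\mathcal D}\sum_{l=0}^{m-1}T^l\simeq\sum_{l=0}^{m-1}T^lP_{\beta^l\mathcal D}.$$

The product $X(P-T)\simeq P_{\mathcal D}-T^mP_{\beta^m\mathcal D}$ is determined by $P_{\Phi_{\mathcal E}}$, because $\mathcal D$ and $\beta^m\mathcal D$ lie in $\Phi_{\mathcal E}$. By (22) and (21), $X\prec Y$.

Lemma 5(b) now separates the terms of $X$:

$$T^lP_{\beta^l\mathcal D}\simeq XP^{\mathcal G_l}\prec YP^{\mathcal G_l}\simeq\Sigma P^{\mathcal G_l}\Lambda\prec Y .$$

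Multiplication by $(T^*)^l$ gives $P_{\beta^l\mathcal D}\prec Y$. As $\mathcal D$ and $l$ vary, the sets $\beta^l\mathcal D$ partition $\mathcal O$. Hence $P_{\mathcal O}\prec\Sigma\Lambda$. Multiplying on the right by $\operatorname{Op}(\sigma^{1/2}1_\Phi)$, and the left member on the left by $\Lambda$, gives (b).

For a prescribed accuracy, only finitely many sets $\beta^l\mathcal D$ are needed. Each step above uses (R1), or (R2) and (21) with multipliers independent of the placement, or (R3) with a relation that holds for every family. The implication is therefore uniform.

If (b) holds, multiplication on the right by $B\simeq PB$ gives (c).

Finally, assume (c). Since $\mathcal O$ is invariant, $P_{\mathcal O}B\simeq\Lambda(P-T)P_{\mathcal O}U_+$. Remove $\Lambda$ as before, and remove $P-T$ by Lemma 6. This gives $P_{\mathcal O}U_+\prec A$. Since $\Phi_{\mathcal E}\subset\mathcal O$, Lemma 4 gives (a). □

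## Appendix D
## Proof of Theorem 1

The two lemmas in this appendix hold for $d=2$ and $d=3$.

*Lemma 7:* Let $\mathcal G\subset\mathcal Y$ be compact. Let $\mathcal Q_1,\ldots,\mathcal Q_r$ be disjoint measurable sets whose union $\mathcal Q$ satisfies $\mathcal G\times\mathcal Q\subset\Phi$. Suppose that $\mathcal G\times(\mathcal Q_l+\eta_l)\subset\mathcal O$ for some shifts $\eta_l$, and consider the implication

$$P_{\mathcal O}\prec\Sigma P\quad\Longrightarrow\quad P_{\mathcal G\times\mathcal Q}\prec\Sigma P_{\mathcal G\times\mathcal Q}.\tag{23}$$

(a) It holds if $\mathcal G\times((\mathcal Q_1\cup\cdots\cup\mathcal Q_l)+\eta_l)\subset\Phi$ for all $l$.

(b) It holds uniformly if $\mathcal G\times(\mathcal Q+\eta_l)\subset\Phi$ for all $l$.

In addition, for every open $\mathcal I\supset\mathcal G$,

$$\delta(P_{\mathcal G\times\mathcal Q}\mid\Sigma P_{\mathcal G\times\mathcal Q})^2\ge|\mathcal G||\mathcal Q|-\liminf_k\frac{|\mathcal S_k\cap\mathcal I|}N.\tag{24}$$

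*Proof:* Suppose that $\mathcal D\subset\mathcal O$ and $\mathcal D\subset\mathcal D'\subset\Phi$. Multiplying by $P_{\mathcal D'}$ on the right and by $P_{\mathcal D}$ on the left turns the hypothesis of (23) into $P_{\mathcal D}\prec\Sigma P_{\mathcal D'}$. Since $P_{\mathcal D+(0,\eta)}=E_\eta P_{\mathcal D}E_\eta^*$, Lemma 5(c) lets us shift both sets in frequency, provided that they remain in $\Phi$. These steps are uniform.

Put $P_l=P_{\mathcal G\times\mathcal Q_l}$ and $P_{\le l}=P_1+\cdots+P_l$. In case (b), we obtain $P_l\prec\Sigma P_{\le r}$ for every $l$, and summation proves the claim.

In case (a), we obtain $P_l\prec\Sigma P_{\le l}$. Since $\Sigma$ is tame,

$$\Sigma P_{\le l-1}=\Sigma P_{\le l}-\Sigma P_l\prec\Sigma P_{\le l}.$$

Transitivity again gives $P_l\prec\Sigma P_{\le r}$ for every $l$.

For (24), choose $m\in C_c^\infty(\mathcal I)$ equal to one on $\mathcal G$. Lemma 5(b) gives $\Sigma P_{\mathcal G\times\mathcal Q}\simeq\operatorname{diag}(m(y_j))\Sigma P_{\mathcal G\times\mathcal Q}$. The right side has rank at most $|\mathcal S_k\cap\mathcal I|$, so (16) applies. □

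*Lemma 8:* Suppose that Assumption 1 holds, that $\mathcal O$ is open up to a null set, and that each ball of radius $1/k$ contains $O(1)$ sensors. Suppose also that for almost every $y$ there is a lattice $\mathbb L_y$, with measurable and bounded cell volume $V(y)$, such that:

1. On each bounded set, the points $k(y-y_j)$ form a translate of $\mathbb L_y$ up to displacements $o(1)$. The translate may depend on $k$.
2. The set $\Phi_y+\gamma$ is disjoint from $\mathcal O_y$ for every nonzero $\gamma$ in the reciprocal lattice.

Then the family is floor-free.

*Proof:* Take $\mathcal O$ open, and let $m\psi$ be an elementary symbol supported in it. Define

$$(Mh)(y)=\sqrt N\,m(y)V(y)\sum_j\check\psi(k(y-y_j))\,h_j .$$

Then $\|M\|_{\rm HS}^2=O(N)$. Divide the kernel of $MA$ by $\sqrt Ne^{\mathrm ik\varphi(y,z)}$. The result is uniformly bounded. By the differentiability of $q$, condition 1, and Poisson summation, it equals

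$$m(y)\sum_\gamma\psi(\partial_y\varphi+\gamma)\,e^{\mathrm i\gamma\cdot t_k(y)}+o(1)$$

almost everywhere, where $t_k(y)$ is the translate. By condition 2, only $\gamma=0$ contributes. Dominated convergence and (20) give $MA\simeq\operatorname{Op}(m\psi)B$.

Sums of such symbols are dense in $L^2(\mathcal O)$. Hence $P_{\mathcal O}B\prec A$, and Proposition 1 and Lemma 2 apply. □

Now let $d=2$. The points whose trajectories never hit a corner form an invariant set of full measure. On this set, $\beta^{\pm1}$ is continuous and $\mathcal O$ is relatively open. We may therefore take $\mathcal O$ open. Its fibers are nonempty and $a(y)=\sup\mathcal O_y$ for almost every $y$.

*Part (i).* By Lemma 2 and Proposition 1, $P_{\mathcal O}\prec\Sigma P$. Pass to a subsequence that attains the lower limit in (6), and along which the counting measures of $\mathcal S_k$, divided by $N$, converge weakly to a measure $\mu$.

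Fix $y$ and $p\in\mathcal O_y$. For all small $h>0$ and all sufficiently short closed intervals $\mathcal G$ around $y$, we have $\mathcal G\times[p-h,p]\subset\mathcal O$. Put $r=\lfloor(1+p)/h\rfloor$ and

$$\mathcal Q_l=(-1+(l-1)h,\,-1+lh],\qquad \eta_l=p+1-lh,\qquad 1\le l\le r.$$

Then $\mathcal Q_l+\eta_l=(p-h,p]$, and

$$(\mathcal Q_1\cup\cdots\cup\mathcal Q_l)+\eta_l=(p-lh,p]\subset(-1,1).$$

Lemma 7(a) and (24), with the open set shrinking to $\mathcal G$, give $\mu(\mathcal G)\ge(1+p-h)|\mathcal G|$. Shrink $\mathcal G$, and then let $h\to0$ and $p\to a(y)$. By Lebesgue's differentiation theorem, $\mu\ge(1+a)\,ds$. Since $\liminf_k|\mathcal S_k\cap\mathcal I|/N\ge\mu(\mathcal I)$ for open $\mathcal I$, (6) follows.

*Part (ii).* Consecutive points in (7) are at least $\pi/k$ apart. At a Lebesgue point $y$ of $a$,

$$k\int_y^{y+v/k}(1+a)\,ds=(1+a(y))\,v+o(1)$$

locally uniformly in $v$. Condition 1 of Lemma 8 thus holds, with reciprocal lattice $(1+a(y))\mathbb Z$. Condition 2 holds because $\Phi_y=(-1,1)$ and $\mathcal O_y\subset(-a(y),a(y))$. At wave number $tk$, the reciprocal lattice is $t^{-1}(1+a(y))\mathbb Z$, and both conditions still hold. The number of sensors is $N\int_\Gamma(1+a)\,ds+O(1)$, which proves (8). □

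## Appendix E
## Proof of Theorem 2

An analytic convex wall is strictly convex. The map $\beta$ is an area-preserving twist diffeomorphism of the open annulus, and it extends to a homeomorphism of the closed annulus. We use the lift to $\mathbb R\times[-1,1]$ that fixes the upper boundary pointwise. In the interior, the new position $s'$ exceeds $s$ and is strictly decreasing in $\xi$.

We use Birkhoff's theorem in the following form [18], [21]. Suppose that an invariant open set of such a map is homeomorphic to an annulus and equals the interior of its closure. If it contains a neighborhood of one end and misses a neighborhood of the other, then its frontier is a Lipschitz graph.

For $x\in\mathcal E$, the chords through $x$ form the graph of $\frac{d}{ds}|q(s)-x|$. This curve winds once around the annulus and bisects its area, and so do its iterates. Any two of these curves intersect, and their union is $\mathcal O$. Thus $\mathcal O$ is open and connected, and each point of its lift lies on an unbounded curve within that lift.

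*Step 1.* We find a continuous $p\le1$ whose graph is invariant, lies above $\mathcal O$, and is contained in $\overline{\mathcal O}$.

Suppose first that $\overline{\mathcal O}$ misses the upper boundary. Since $\overline{\mathcal O}$ is connected and is the closure of an open set, the component of its complement adjoining that boundary satisfies Birkhoff's hypotheses. Its frontier is the required graph.

Otherwise, by symmetry, $\overline{\mathcal O}$ joins the two boundaries. Suppose that some point of the upper boundary lies outside $\overline{\mathcal O}$. Its component in the complement contains no loop winding around the annulus. A lift of this component therefore has finite area, and it is invariant because the upper boundary is fixed. As $s$ strictly increases along interior orbits, this contradicts Poincaré recurrence. Hence $p\equiv1$ has the required properties.

Any invariant curve above $\Phi_{\mathcal E}$ lies above $\mathcal O$, and hence on or above the graph of $p$. It remains to prove that $a=p$ almost everywhere.

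*Step 2.* Suppose that $\mathcal W=\{(s,\xi):a(s)<\xi<p(s)\}$ has positive area. By recurrence, some point $(s,\xi)\in\mathcal W$ has an iterate $(s_m,\xi_m)\in\mathcal W$ with $m\ge1$. Work in the lift, and let $f$ be the increasing map induced on the graph of $p$. The twist property and induction give $s_m>f^m(s)$.

The vertical segments joining these two points to the graph miss $\mathcal O$. So does the image of the first segment under $\beta^m$. This image and the second segment together contain an arc below the graph, joining its points over $f^m(s)$ and $s_m$.

Together with the graph, the arc forms a Jordan curve that misses the lift of $\mathcal O$. Its interior also misses that lift, because it contains no unbounded curve. The points of the graph strictly between $f^m(s)$ and $s_m$ are then outside $\overline{\mathcal O}$, contradicting Step 1. The last assertion of the theorem follows from (8). □

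## Appendix F
## Proof of Theorem 3

In the coordinates of Appendix B, $\Phi_y$ is a centered ellipsoid, and $b(y)\Phi_y\subset\mathcal O_y$. Split $\{b>0\}$ according to the values of $b$ and $Dq$, and discard a set of small measure. This gives finitely many disjoint compact sets $\mathcal G_i$, centered ellipsoids $\mathcal W_i$, and numbers $b_i\in(0,1]$ and $0<t_i<(1+b_i)/2$ such that

$$\mathcal G_i\times\mathcal W_i\subset\Phi,\qquad\mathcal G_i\times b_i\mathcal W_i\subset\mathcal O,\qquad \alpha':=\sum_i|\mathcal G_i|\,|t_i\mathcal W_i|>\alpha .$$

Fix $i$ and put $\mathcal Q=t_i\mathcal W_i$. For $\xi\in\mathcal Q$, take the shift $\eta=-\frac{1-b_i}{1+b_i}\,\xi$. With $\vartheta=2t_i/(1+b_i)<1$, we have

$$\xi+\eta\in\vartheta\, b_i\mathcal W_i,\qquad\mathcal Q+\eta\subset\vartheta\,\mathcal W_i .$$

A sufficiently fine finite partition of $\mathcal Q$ therefore satisfies the hypotheses of Lemma 7(b).

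Consider any family with $|\mathcal S_k|\le\alpha N$. Choose disjoint open neighborhoods of the sets $\mathcal G_i$, and sum (24) to obtain

$$\sum_i\delta\big(P_{\mathcal G_i\times t_i\mathcal W_i}\mid\Sigma P_{\mathcal G_i\times t_i\mathcal W_i}\big)^2\ge\alpha'-\alpha>0 .$$

The implications in Proposition 1 and Lemma 7(b) are uniform. Hence $\delta(F\mid A)\ge c'$ for some $c'>0$ independent of the family. By (17),

$$\limsup_kJ_{k,\lambda}(\mathcal S_k)\ge\frac{c'^2}{|\mathcal Z||\mathcal E|}$$

for every $\lambda>0$. This holds along every sequence $k\to\infty$ and for every choice of placements, which proves (12). □

## Appendix G
## Proof of Theorem 4

We use the theorem of Batson, Spielman, and Srivastava [22, Th. 3.1]. Given finitely many vectors $g_l\in\mathbb R^m$ and $t>1$, there are weights $w_l\ge0$, at most $\lceil tm\rceil$ of them nonzero, such that

$$\sum_lg_lg_l^{\mathsf T}\preceq\sum_lw_lg_lg_l^{\mathsf T}\preceq C_t\sum_lg_lg_l^{\mathsf T}.\tag{25}$$

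Here $\preceq$ is the positive semidefinite order, and $C_t$ depends only on $t$.

The rows $e^{\mathrm ik\varphi(y,\cdot)}$ have real inner products because $\kappa$ is real, so we can regard them as real vectors. Let $\Pi$ project onto the $m=\lceil|\Phi|N\rceil$ leading right singular vectors of $B$, chosen real in this sense. Since $B\simeq PB$, Lemma 1 gives $B\simeq B\Pi$.

Form the vectors

$$g_y=(e^{\mathrm ik\varphi(y,\cdot)}\Pi,\ 1)\in\mathbb R^{m+1}.$$

By Carathéodory's theorem, $N\int_{\mathcal Y}g_yg_y^{\mathsf T}dy$ is a finite positive combination of matrices $g_yg_y^{\mathsf T}$. Apply (25) to this combination, and place sensors at the selected points. There are at most $\lceil t(m+1)\rceil$ of them. Let $w_j$ be their total weights. The first diagonal block and the last diagonal entry of (25) give

$$\Pi B^*B\Pi\preceq\Pi A^*\operatorname{diag}(w_j)A\Pi,\qquad\sum_jw_j\le C_tN|\mathcal Y| .$$

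Thus $\operatorname{diag}(\sqrt{w_j})$ is tame, and $B\Pi$ is a contraction times $\operatorname{diag}(\sqrt{w_j})A\Pi$. Lemma 5(a) gives $A\simeq\Sigma B\simeq\Sigma B\Pi\simeq A\Pi$. Hence $B\prec A$, and the family is floor-free by Proposition 1 and Lemma 2. Letting $t\to1$ proves $\alpha^*\le|\Phi|=\pi|\Gamma|$.

For concentric balls, $\mathcal O_q=\{|\xi|<r/R\}$ in orthonormal tangent coordinates. Fix $\varepsilon>0$ and divide $\mathcal Y$ into finitely many small squares. On each square, place sensors on a lattice $k^{-1}\mathbb L$. Choose $\mathbb L$ so that its reciprocal lattice, in orthonormal tangent coordinates at the center of the square, is hexagonal with minimum distance $1+r/R+\varepsilon$.

Since $Dq$ is uniformly continuous, Lemma 8 applies when the squares are small enough. As the squares shrink, $\lim_k|\mathcal S_k|/N$ tends to $\frac{\sqrt3}2(1+r/R+\varepsilon)^2|\Gamma|$. Letting $\varepsilon\to0$ proves (13). □
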